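# Tracking the Best Expert Without Revealing When

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice under dynamic regret when the *times* at which losses occur are private. The learner's plays must remain $(\varepsilon,\delta)$-indistinguishable if every record is moved by up to $\tau$ rounds. We determine the minimax dynamic regret, up to logarithmic factors in the horizon $T$ and the number of experts $N$, against shifting stochastic, oblivious and adaptive adversaries. Let $S$ be the number of switches and $\rho=\tau/\varepsilon$. For inverse-polynomial $\delta$, the three rates are $\sqrt{ST}+\rho S^{3/2}$, $S^{3/4}\sqrt{\rho T}$ and, for large $N$, $\rho S\sqrt T$, each capped at $T$. For $\delta=0$ they are $\sqrt{ST}+\rho S^2$, $(ST)^{2/3}\rho^{1/3}$ and $T$. Our bounds also match for every $\delta$ in between. In particular, the cost of privacy is superlinear in the number of distribution shifts, and pure privacy forces static regret $\tilde\Omega(T^{2/3})$ with only two experts. All upper bounds are attained in polynomial time. All lower bounds on the cost of privacy follow from one inequality, proved by a change of measure that depends on the learner's output.

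## 1 Introduction

In prediction with expert advice, a learner picks an expert $J_t\in[N]$ in each of $T$ rounds and then sees a loss vector $\ell_t\in[0,1]^N$. When the environment changes over time, performance is measured by the dynamic regret

$$\sum_{t=1}^T\ell_t(J_t)-\min_{j_1,\dots,j_T}\sum_{t=1}^T\ell_t(j_t),$$

where the comparator $j_1,\dots,j_T$ may switch at most $S$ times [12].

Asi, Raman and Saha [6] introduced the differentially private version of this problem. Their guarantee is event-level, meaning that it hides the loss of any single round. Against a stochastic adversary with $S$ distribution shifts, their algorithm detects each shift, restarts, and pays $\tilde O(S/\varepsilon)$ for privacy.

Those restarts tell an observer when the environment changed, and that may itself be the secret. Suppose the losses come from one household, and are zero when nobody is home. Anyone watching the recommendations adapt can learn the household's schedule. A slightly different schedule moves every record, so it may change all $T$ losses, and an event-level guarantee says nothing about it. We therefore ask:

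> *How well can one track the best expert while hiding the time of every record to within $\tau$ rounds?*

One might expect each shift to cost a reaction delay of about $\tau/\varepsilon$. We show that the cost of each shift grows with the total number of shifts.

### 1.1 Our Contributions

We call this requirement *timing privacy* (Definition 2.1). It implies the privacy notion of [6]. Our rates are expressed through

$$\rho=\frac{\tau}{\varepsilon},\qquad \phi(m)=\min\left\{m,\sqrt{8m\log(1/\delta)}\right\},$$

with $\phi(m)=m$ when $\delta=0$. Throughout, $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $NT$ but not in $1/\delta$, and rates are capped at $T$. The lower bounds assume that $\varepsilon$ is below an absolute constant and that $\delta$ is at most inverse-polynomial; see $(\star)$ in Section 2.

**Shifting stochastic adversaries.** The minimax dynamic regret is $\tilde\Theta(\sqrt{ST}+\rho S\phi(S))$. Even for constant $\rho$, only about $T^{2/3}$ shifts can be tracked, and only about $\sqrt T$ under pure privacy.

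**Oblivious adversaries.** The minimax dynamic regret is

$$\tilde\Theta\left(\min\left\{(ST)^{2/3}\rho^{1/3},\ S^{3/4}\sqrt{\rho T}\log^{1/4}(1/\delta)\right\}\right).$$

Here the dependence on $\log N$ is also tight. Under event-level privacy, oblivious adversaries were recently shown to be no harder than stochastic ones for static regret, even when $\delta=0$ [3]. Timing privacy separates these two adversaries polynomially, and it also separates pure from approximate privacy. The algorithm is Fixed Share with a random share rate.

**Adaptive adversaries.** For $N\ge48T$, the minimax dynamic regret is $\tilde\Theta(\rho S\phi(T))$.

**Table 1.** Dynamic regret, up to logarithmic factors. Each entry in the last two columns is both an upper and a lower bound.

| Adversary | Event-level privacy (known) | Timing privacy, $\delta=1/\mathrm{poly}(T)$ | Timing privacy, $\delta=0$ |
|---|---|---|---|
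| Shifting stochastic | $\sqrt{ST}+S/\varepsilon$ [6] | $\sqrt{ST}+\rho S^{3/2}$ | $\sqrt{ST}+\rho S^2$ |
| Oblivious | $\sqrt T+1/\varepsilon$ for static regret [3] | $S^{3/4}\sqrt{\rho T}$ | $(ST)^{2/3}\rho^{1/3}$ |
| Adaptive, large $N$ | at least $S/\varepsilon^2$ [6] | $\rho S\sqrt T$ | $T$ |

The lower bounds in the first two rows use only a small part of the privacy requirement. They compare piecewise constant loss sequences that contain the same records in the same order, and whose shift times differ by at most $\tau$. They therefore apply to any learner that hides just the times of the shifts.

### 1.2 Related Works

**Private prediction with expert advice.** Asi, Feldman, Koren and Talwar [4] separated oblivious from adaptive adversaries. They, and later [5], combined infrequent updates with composition, as we do. The optimal static rate $\tilde O(\sqrt T+1/\varepsilon)$ for oblivious adversaries is due to [3]. Dynamic regret, the three adversaries considered here, and the use of the sparse vector technique to monitor interval regret come from [6]. All of these works protect a single round. We know of no earlier regret bounds for timing privacy.

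**Privacy of time.** The closest model is that of Andersson, Chaturvedi, Henzinger and Safavi [2], who study continual counting when one person's participation shifts the rest of the stream. They also consider streams whose prefix sums are close, and show that counting then requires polynomial error. Our neighboring relation is the vector version of that one. Their bound does not imply a regret bound, since a learner need not estimate cumulative losses. Goldberg, Fanti and Shah [11] use random delays to hide timing patterns in forum posts.

**Techniques.** Fixed Share is due to Herbster and Warmuth [12], and time-varying share rates are analyzed in [1]. Random losses that are constant on blocks are standard in lower bounds for delayed feedback [15]. Our Lemma 3.4 is in the tradition of fingerprinting [7] and score attacks [8], and its proof uses the Stein equation of the geometric distribution. Steinke and Ullman [13] showed that the function $\phi$ governs the private release of marginals.

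## 2 Preliminaries

Logarithms are natural unless marked. We write $L_t=\sum_{s\le t}\ell_s$ and $L_{(u,t]}=L_t-L_u$. We assume $N,T\ge2$, $1\le S\le T$, $0<\varepsilon\le1$ and $0\le\delta\le1/3$, and that $\tau\ge1$ is an integer. The function $\phi$ is increasing, with $\sqrt m\le\phi(m)\le m$ and $\phi(cm)\le c\,\phi(m)$ for $c,m\ge1$.

### 2.1 Prediction with Expert Advice and Dynamic Regret

An *adaptive* adversary $f$ chooses $\ell_t$ as a function of $J_1,\dots,J_{t-1}$. An *oblivious* adversary fixes the losses in advance. A *shifting stochastic* adversary fixes a partition of $[T]$ into at most $S+1$ segments and a distribution for each segment. It draws each loss independently from the distribution of its segment.

We write $\mathrm{DR}^{\rm adap}$, $\mathrm{DR}^{\rm obl}$ and $\mathrm{DR}^{\rm stoc}$ for a learner's worst-case expected dynamic regret against each class. The minimum over comparators is inside the expectation.

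### 2.2 Timing Privacy

Two loss sequences are *$\tau$-close* if $\|L_t-L'_t\|_\infty\le\tau$ for all $t$. Two adversaries are $\tau$-close if they produce $\tau$-close loss sequences on every fixed sequence of plays.

**Definition 2.1 (Timing privacy).** A learner is *$(\varepsilon,\delta,\tau)$-timing private* if for all $\tau$-close adversaries $f,f'$ and all $E\subseteq[N]^T$,

$$\mathbb P_f[J_{1:T}\in E]\le e^\varepsilon\,\mathbb P_{f'}[J_{1:T}\in E]+\delta .$$

To see that this hides timestamps, let each record be a nonnegative vector, and let $\ell_t\in[0,1]^N$ be the sum of the records stamped $t$. Moving every timestamp by at most $\tau$ gives $L_{t-\tau}\le L'_t\le L_{t+\tau}$ coordinatewise, with indices clipped to $[0,T]$. The two sequences are therefore $\tau$-close. Replacing one loss gives a $1$-close sequence, so the definition also implies event-level privacy against adaptive adversaries.

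Our lower bounds assume

$$\varepsilon\le\frac1{4000},\qquad \delta\le\Big(\frac{\varepsilon}{50T}\Big)^4,\qquad T\ge\max\{2000,\Lambda\tau\},\tag{$\star$}$$

where $\Lambda=2+\lceil\log(400T)\rceil$. We set $T_0=\lfloor T/(\Lambda\tau)\rfloor$, so that $\tau T_0=\Theta(T/\log T)$. Constants are not optimized.

We use two standard tools. Call two distributions *$\varepsilon_0$-close* if their probabilities of every event agree within a factor $e^{\varepsilon_0}$.

**Lemma 2.2 (Composition; [10], [9, Theorem 3.20]).** Suppose two processes each make $k$ releases. Suppose that, given any common history, the two laws of the next release are $(\varepsilon/\phi(k))$-close. Then the two transcripts are $(\varepsilon,\delta)$-indistinguishable.

**Lemma 2.3 (Sparse vector technique; [9, Theorem 3.23]).** Let $Z_0\sim\mathrm{Laplace}(2\Delta/\varepsilon_0)$ and $Z_1,Z_2,\ldots\sim\mathrm{Laplace}(4\Delta/\varepsilon_0)$ be independent. On queries $D_1,D_2,\dots$, the procedure $\mathsf{AboveThreshold}(\Delta,\varepsilon_0)$ halts at the first $t$ with $D_t+Z_t\ge Z_0$. If two query sequences satisfy $|D_t-D'_t|\le\Delta$ for all $t$, then the laws of the halting times are $\varepsilon_0$-close.

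## 3 Dynamic Regret for Shifting Stochastic Adversaries

### 3.1 SVT-based Algorithm

Moving the timestamps can affect every decision the learner makes, so we keep the total number of decisions small. Algorithm 1 holds an expert until it has large regret on some window. It then selects a new expert using the stage that just ended. Set

$$K=(S+1)\lceil2+\log_2T\rceil,\quad \varepsilon_0=\frac{\varepsilon}{\phi(2K)},\quad \kappa=\log(2N^2T^3),\quad \alpha=\frac{32\tau\kappa}{\varepsilon_0},\quad r(n)=\sqrt{2n\kappa}.$$

**Algorithm 1.** Start with $s=0$ and $j=1$. Repeat the following stage until the horizon ends. If $K$ stages are completed, keep the current expert for all remaining rounds.

1. Start a fresh copy of $\mathsf{AboveThreshold}(4\tau,\varepsilon_0)$.
2. In rounds $t=s+1,s+2,\dots$, play $j$, observe $\ell_t$, and submit
$$D_t=\max_{s\le u<t,\ i\in[N]}\big\{L_{(u,t]}(j)-L_{(u,t]}(i)-3r(t-u)\big\}-4\alpha .$$
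3. When it halts, at round $t$, draw a new $j$ with probability proportional to $\exp(-\varepsilon_0L_{(s,t]}(j)/(4\tau))$. Set $s=t$.

**Theorem 3.1 (Upper bound for shifting stochastic adversaries).** Algorithm 1 is $(\varepsilon,\delta,\tau)$-timing private, and

$$\mathrm{DR}^{\rm stoc}=O\left(\sqrt{ST\log T\log(NT)}+\rho S\phi(S)\log^2T\log(NT)\right).$$

*Proof.* The plays are determined by at most $2K$ releases, namely the halting times and the selected experts. Fix two $\tau$-close adversaries and the releases before some stage. The play is constant during the stage, so each adversary produces a fixed loss sequence for as long as the stage lasts. Interval sums differ by at most $2\tau$, and hence the queries differ by at most $4\tau$. By Lemma 2.3, the halting times are $\varepsilon_0$-close. Given the halting time, each selection weight changes by a factor of at most $e^{\varepsilon_0/2}$, so the selections are also $\varepsilon_0$-close. Lemma 2.2 gives privacy.

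For utility, Hoeffding's inequality, Laplace tail bounds and a union bound show that the following all hold with probability at least $1-2/T$.

- (a) For every interval $I$ and all experts $i,j$, the difference $L_I(j)-L_I(i)$ is within $r(|I|)$ of its mean.
- (b) Every Laplace variable has magnitude at most $\alpha/2$. Thus $D_t\ge-\alpha$ at halting rounds and $D_t\le\alpha$ at other rounds.
- (c) Each selected expert has loss within $\alpha$ of the best expert on the preceding stage.

Assume (a)–(c). Consider two consecutive completed stages, of lengths $n$ and $n'$, inside one stationary segment. Let $\Delta$ be the gap between the mean loss of the expert held in the second stage and the smallest mean loss. By (a) and (c),

$$n\Delta\le r(n)+\alpha .$$

The second stage halted, so (a) and (b) give a window length $w\le n'$ with

$$w\Delta\ge2r(w)+3\alpha .$$

If $w\le2n$, the first inequality would give $w\Delta\le\sqrt2\,r(w)+2\alpha$, a contradiction. Hence $n'>2n$.

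Each segment therefore contains at most $1+\log_2T$ completed stages. At most $S$ further stages straddle a shift, so fewer than $K$ stages are completed.

Now cut $[T]$ at the ends of stages and at the comparator's switches. This gives at most $K+S$ pieces. On a piece of length $w$, apply (b) at its penultimate round and charge $1$ for its last round. The regret on the piece is at most $3r(w)+5\alpha+1$. By Cauchy–Schwarz, the total is at most

$$3\sqrt{2\kappa(K+S)T}+(K+S)(5\alpha+1).$$

The failure event adds at most $2$ to the expectation. Substituting $K$ and $\alpha$ proves the theorem. ∎

### 3.2 Lower Bound for Shifting Stochastic Adversaries

Algorithm 1 splits its privacy budget among all the shifts. The next theorem shows that this cannot be avoided.

**Theorem 3.2 (Lower bound for shifting stochastic adversaries).** Assume $(\star)$ and $S\ge2$. Every $(\varepsilon,\delta,\tau)$-timing private learner has

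$$\mathrm{DR}^{\rm stoc}=\Omega\left(\sqrt{ST}+\min\left\{\frac T{\log T},\ \rho S\phi(S)\right\}\right).$$

The proof rests on two lemmas. The first gives a family of hard instances, each made of $m$ bursts of loss with random starting times. We use it again in Section 4.

**Lemma 3.3 (Bursts).** Assume $(\star)$. Let $h,m,a$ be positive integers such that $h$ divides $m$, $h\le S\lfloor\log_2N\rfloor$, $ma\le T_0$, and

$$\frac{\phi(m)}{\sqrt{hm}}\le a\le\sqrt{\frac hm}\cdot\frac{\phi(m)}{2000\,\varepsilon}.\tag{1}$$

For every $(\varepsilon,\delta,\tau)$-timing private learner, there is a piecewise constant loss sequence with at most $2m$ shifts on which its expected regret is at least $\tau a\sqrt{hm}/7$. The comparator needs at most $S-1$ switches.

The second lemma limits what a private output can say about $m$ parameters when all of them may move at once. For $0<\lambda\le1/2$ and $q=1-\lambda$, let $\mu$ be the geometric law $\mu(u)=\lambda q^u$ on $\mathbb Z_{\ge0}$.

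**Lemma 3.4 (Correlation bound).** Let $\mathcal M$ be a randomized map from $\mathbb Z_{\ge0}^m$ to a finite set. Suppose $\mathcal M(\theta)$ and $\mathcal M(\theta')$ are $(\varepsilon,\delta)$-indistinguishable whenever $\|\theta-\theta'\|_\infty\le1$, where $\delta\le(\varepsilon/(2m))^4$. For each output $y$ and each $v\in[m]$, let $g_v(\cdot\,;y):\mathbb Z_{\ge0}\to[-1,1]$ have mean zero under $\mu$. If $\theta\sim\mu^{\otimes m}$ and $y\sim\mathcal M(\theta)$, then

$$\mathbb E\sum_{v=1}^mg_v(\theta_v;y)\le\frac{100\,\varepsilon m}{\lambda\phi(m)}+\frac{\lambda\phi(m)}{32}.$$

*Proof of Theorem 3.2.* Take

$$h=m=\min\{\lfloor S/2\rfloor,T_0\},\qquad a=\left\lfloor\min\left\{\frac{T_0}m,\frac{\phi(m)}{2000\varepsilon}\right\}\right\rfloor\ge1 .$$

Condition (1) holds because $\phi(m)\le m$. The sequence given by Lemma 3.3 has at most $S$ shifts, so it is a shifting stochastic adversary whose distributions are point masses. The regret is at least $\tau am/7=\Omega(\min\{\tau T_0,\rho S\phi(S)\})$.

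The term $\sqrt{ST}$ needs no privacy. Split the experts into two nonempty sets, and in each round give loss $0$ to a uniformly chosen set and loss $1$ to the other. Every learner has expected loss $T/2$. Choosing the better set on each of $S$ equal intervals saves $\Omega(\sqrt{ST})$ in expectation. ∎

We now prove the two lemmas.

*Proof of Lemma 3.3.*

**The instance.** Call $\tau$ consecutive rounds a *tick*. Put $n=(\Lambda-1)a$, and lay out $m$ consecutive blocks of $n+a$ ticks each. They fit in the horizon because $ma\le T_0$.

Split the blocks into $h$ consecutive groups of equal size. Let $\nu=\lfloor\log_2N\rfloor$, and assign the $\nu$ lowest binary digits to the groups cyclically. For a block $v$, let $\chi_v(j)\in\{\pm1\}$ encode the digit of $j$ assigned to its group.

For each block, independently draw a uniform sign $\sigma_v$ and an onset $\theta_v\sim\mu$, with $\lambda=1/(2a)$. Let $\bar\theta_v=\min\{\theta_v,n\}$. The *burst* of block $v$ occupies ticks $\bar\theta_v+1,\dots,\bar\theta_v+a$ of the block. During the burst,

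$$\ell_t(j)=\frac{1-\sigma_v\chi_v(j)}2 .$$

All other losses are zero.

Fix $\sigma$. Changing each $\theta_v$ by at most $1$ slides each burst by at most $\tau$ rounds inside its block. So the map $\theta\mapsto J_{1:T}$ satisfies the hypothesis of Lemma 3.4.

**The comparator.** On any $\nu$ consecutive groups, a single expert agrees with the majority sign of every group. A comparator that agrees with all $h$ majorities therefore needs at most $S-1$ switches. A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$ [14]. The comparator's expected loss is thus at most $\frac{\tau a}2\big(m-\sqrt{hm/2}\big)$.

**The learner.** Let $Y_{v,i}\in[-1,1]$ be the average of $\sigma_v\chi_v(J_t)$ over tick $i$ of block $v$. Let $G$ be the sum of $Y_{v,i}$ over all ticks that lie in bursts. The learner's loss is $\frac\tau2(am-G)$.

A burst extends past tick $n$ with probability at most $q^{n-a}\le e^{-(\Lambda-2)/2}\le1/(20\sqrt T)$. Since $m\le T$,

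$$\mathbb EG\le\mathbb E\sum_{v=1}^m\sum_{i=1}^nY_{v,i}\mathbf 1\{i-a\le\theta_v<i\}+\frac{a\sqrt m}{20}.\tag{2}$$

To apply Lemma 3.4 we must center these indicators. We do so using the fact that the learner cannot see the future. If $i\le n$ and $\theta_v\ge i$, the plays in tick $i$ are made before $\sigma_v$ has affected any loss. Therefore

$$\mathbb E\big[Y_{v,i}\mathbf 1\{i\le\theta_v<i+a\}\big]=0 .\tag{3}$$

Let $c_i=\mu([i-a,i))/\mu([i,i+a))$, which is at most $q^{-a}\le2$. Define

$$g_v(u)=\frac1{3a}\sum_{i=1}^nY_{v,i}\Big(\mathbf 1\{i-a\le u<i\}-c_i\mathbf 1\{i\le u<i+a\}\Big).$$

For fixed $\sigma$, the function $g_v$ is determined by the plays, is bounded by $1$, and has mean zero under $\mu$. By (3), the first term on the right of (2) equals $3a\,\mathbb E\sum_vg_v(\theta_v)$. Applying Lemma 3.4 for each $\sigma$, and then (1), gives

$$\mathbb EG\le3a\left(\frac{200\,\varepsilon am}{\phi(m)}+\frac{\phi(m)}{64a}\right)+\frac{a\sqrt m}{20}\le a\sqrt{hm}\left(\frac3{10}+\frac3{64}+\frac1{20}\right)\le0.4\,a\sqrt{hm}.$$

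The expected regret is at least $\frac{\tau a}2\sqrt{hm}\,(2^{-1/2}-0.4)\ge\tau a\sqrt{hm}/7$. Some fixed value of $(\sigma,\bar\theta)$ achieves at least this average. ∎

*Proof of Lemma 3.4.* Given the output $y$, we tilt the prior in the direction of $g(\cdot\,;y)$. We then transport the tilted prior back to the original one, moving each coordinate by at most one step. The transport depends on $y$, which is harmless when $\delta=0$. To handle $\delta>0$, we make it a small perturbation of a random walk that does not depend on $y$. Set

$$\beta=\frac{\phi(m)}{8m}\le\frac18,\qquad\zeta=\frac{\beta\lambda}4 .$$

**Step 1: one coordinate.** Let $g:\mathbb Z_{\ge0}\to[-1,1]$ have mean zero under $\mu$. Let $\bar g(u)=\mathbb E_{U\sim\mu}[g(U)\mid U\ge u]$. Then $|\bar g|\le1$, $\bar g(0)=0$, and $\bar g(u)=\lambda g(u)+q\bar g(u+1)$. Multiplying by $\mu(u)$ gives

$$\mu(u)\bar g(u)-\mu(u+1)\bar g(u+1)=\lambda\mu(u)g(u).\tag{4}$$

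Define a measure on pairs as follows, for $u\ge0$:

$$\begin{aligned}
\Gamma_g(u,u+1)&=\tfrac14\mu(u+1),\\
\Gamma_g(u+1,u)&=\tfrac14\mu(u+1)\big(1+\beta\bar g(u+1)\big),\\
\Gamma_g(u,u)&=\mu(u)-\tfrac14\mu(u)\mathbf 1\{u\ge1\}-\Gamma_g(u+1,u).
\end{aligned}$$

All entries are positive. The second marginal is $\mu$ by construction, and by (4) the first marginal is $(1+\zeta g)\mu$. Let $Q_g(u,\cdot)$ be the conditional law of the second coordinate given the first. Then $Q_g$ moves by at most one step and carries $(1+\zeta g)\mu$ to $\mu$.

Write $\Gamma_0$ and $Q_0$ for the case $g=0$. Since $\Gamma_0(u,u)\ge\mu(u)/2$, we have $|\Gamma_g/\Gamma_0-1|\le\beta$ on the common support. Hence $|Q_g/Q_0-1|\le(\beta+\zeta)/(1-\zeta)\le8\beta/7$. It follows that for every $u$,

$$\sum_{u'}\frac{Q_g(u,u')^2}{Q_0(u,u')}\le1+2\beta^2 .\tag{5}$$

**Step 2: privacy holds along the transport.** Let $p_\theta$ be the law of $\mathcal M(\theta)$. After drawing $(\theta,y)$, draw $\theta'$ from the product kernel $Q_y=\bigotimes_vQ_{g_v(\cdot;y)}$ started at $\theta$. Consider the event

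$$B=\{p_\theta(y)>e^{2\varepsilon}p_{\theta'}(y)\}.$$

We claim that $\mathbb P(B)\le\varepsilon/(2m)$. If $\delta=0$, then $\mathbb P(B)=0$.

Suppose $\delta>0$. For fixed neighbors $\theta,\theta'$, let $B_{\theta,\theta'}$ be the set of outputs satisfying the inequality that defines $B$. Privacy gives

$$p_\theta(B_{\theta,\theta'})\le e^\varepsilon p_{\theta'}(B_{\theta,\theta'})+\delta\le e^{-\varepsilon}p_\theta(B_{\theta,\theta'})+\delta,$$

so $p_\theta(B_{\theta,\theta'})\le2\delta/\varepsilon$. Thus $B$ would have probability at most $2\delta/\varepsilon$ if $\theta'$ were drawn from $Q_0^{\otimes m}$, which does not depend on $y$.

By (5), the likelihood ratio of the actual experiment to that one has second moment at most $e^{2\beta^2m}\le\delta^{-1/4}$. Cauchy–Schwarz now gives

$$\mathbb P(B)\le\big(2\delta^{3/4}/\varepsilon\big)^{1/2}\le\frac{\varepsilon}{2m}.$$

**Step 3: change of measure.** Let $\Pi_y(\theta)=\prod_v(1+\zeta g_v(\theta_v;y))$. For each $y$, the kernel $Q_y$ carries $\Pi_y\mu^{\otimes m}$ to $\mu^{\otimes m}$. Outside $B$ we may bound $p_\theta(y)$ by $e^{2\varepsilon}p_{\theta'}(y)$. Therefore

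$$\begin{aligned}
\mathbb E[\Pi_y(\theta)\mathbf 1_{B^c}]&\le e^{2\varepsilon}\sum_y\sum_{\theta,\theta'}\mu^{\otimes m}(\theta)\,\Pi_y(\theta)\,Q_y(\theta,\theta')\,p_{\theta'}(y)\\
&=e^{2\varepsilon}\sum_y\sum_{\theta'}\mu^{\otimes m}(\theta')\,p_{\theta'}(y)=e^{2\varepsilon}.
\end{aligned}$$

By Step 2, $\mathbb E[\Pi_y(\theta)\mid B^c]\le e^{3\varepsilon}$. Apply Jensen's inequality together with $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$. This yields

$$\mathbb E\Big[\sum_vg_v(\theta_v;y)\ \Big|\ B^c\Big]\le\frac{3\varepsilon}\zeta+\zeta m .$$

The event $B$ contributes at most $m\,\mathbb P(B)\le\varepsilon/2$ to the unconditional expectation. Substituting $\zeta=\lambda\phi(m)/(32m)$ proves the lemma. ∎

## 4 Dynamic Regret for Oblivious Adversaries

The rate for oblivious adversaries is given by the function

$$\mathcal R(T,H)=\min\left\{T,\ (HT)^{2/3}\rho^{1/3},\ H^{3/4}\sqrt{\rho T}\log^{1/4}(1/\delta)\right\}.$$

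### 4.1 Upper Bounds for Oblivious Adversaries

The reduction in [6] treats each switching sequence as a meta-expert. Under timing privacy this is costly. A meta-expert's cumulative loss can change by order $\tau$ at each switch, so its sensitivity is of order $S\tau$.

We avoid this factor of $S$ by perturbing the mass that Fixed Share redistributes, and counting the perturbed mass as a release. Given these masses, every weight is a sum of terms that each involve only one interval of losses.

**Algorithm 2 (Fixed Share with a random share rate).** The inputs are $m\in[T]$ and $\eta>0$. Let $t_i=\lfloor iT/m\rfloor$ and $A_0=1$, and let $w_0(j)=1$ for all $j$. For $i=1,\dots,m$:

1. Draw an expert from $p_i=w_{i-1}/\|w_{i-1}\|_1$ and play it in rounds $t_{i-1}+1,\dots,t_i$.
2. Set $v_i(j)=w_{i-1}(j)\exp(-\eta L_{(t_{i-1},t_i]}(j))$ and $V_i=\sum_jv_i(j)$.
3. Draw $\xi_i\sim\mathrm{Laplace}(1/2)$. Set $A_i=e^{\xi_i}V_i/(Nm)$ and $w_i(j)=v_i(j)+A_i$.

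Each round takes $O(N)$ arithmetic operations.

**Theorem 4.1.** Let $H=S\log(NT)$, $m\in[T]$ and $\eta=\min\{\sqrt{Hm}/T,\ 1/(4\rho\phi(2m))\}$. Algorithm 2 is $(\varepsilon,\delta,\tau)$-timing private, and

$$\mathrm{DR}^{\rm obl}=O\left(\rho H\phi(m)+T\sqrt{H/m}\right).$$

When $m=T$, the same bound holds for $\mathrm{DR}^{\rm adap}$.

We prove privacy here and defer the regret calculation to Appendix A.

*Proof of privacy.* Regard the $m$ sampled experts and the masses $A_1,\dots,A_m$ as $2m$ releases. Unrolling the update gives

$$v_i(j)=\sum_{s<i}A_s\exp\big(-\eta L_{(t_s,t_i]}(j)\big).\tag{6}$$

Fix two $\tau$-close adversaries and all releases before $A_i$. These releases determine the plays through round $t_i$, and hence two $\tau$-close loss prefixes. Every term of (6) changes by a factor of at most $e^{2\eta\tau}$ between the two.

It follows that $\log V_i$ changes by at most $2\eta\tau$, so the two laws of $\log A_i$ are $4\eta\tau$-close. Given $A_i$ as well, every $w_i(j)$ changes by a factor of at most $e^{2\eta\tau}$, so the two laws of the next expert are $4\eta\tau$-close. Since $4\eta\tau\le\varepsilon/\phi(2m)$, Lemma 2.2 applies. ∎

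**Corollary 4.2 (Upper bound for oblivious adversaries).** For a suitable $m$, Algorithm 2 has $\mathrm{DR}^{\rm obl}=O(\mathcal R(T,S\log(NT)))$.

*Proof.* Regret never exceeds $T$. Taking $m=\lceil(T^2/(\rho^2H))^{1/3}\rceil$ gives the second term of $\mathcal R$. For $\delta>0$, taking $m=\lceil T/(\rho\sqrt{H\log(1/\delta)})\rceil$ gives the third. Both values are at most $T$. If the quantity being rounded is below $1$, the corresponding term already exceeds $T$. ∎

The optimal number of updates decreases as $S$ grows. To follow a faster comparator, the learner makes fewer decisions and spends more privacy on each.

### 4.2 Lower Bounds for Oblivious Adversaries

**Theorem 4.3 (Lower bound for oblivious adversaries).** Assume $(\star)$. Every $(\varepsilon,\delta,\tau)$-timing private learner has

$$\mathrm{DR}^{\rm obl}=\Omega\big(\mathcal R(T/\log T,\ S\log N)\big).$$

*Proof.* Let $H=S\lfloor\log_2N\rfloor$ and $a(m)=\sqrt{H/m}\,\phi(m)/(2000\varepsilon)$. The function $m\,a(m)$ is increasing and unbounded.

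Suppose first that $H\,a(H)>T_0$. Take $h=m=\min\{H,T_0\}$ and $a=\lfloor T_0/m\rfloor$. Either $m=H$ and $a<a(H)$, or $m=T_0$ and $a=1$. Condition (1) holds in both cases, and Lemma 3.3 gives regret at least $\tau T_0/14$.

Otherwise, let $m$ be the largest multiple of $H$ with $m\,a(m)\le T_0$. Take $h=H$ and $a=\lfloor a(m)\rfloor$. By $(\star)$ we have $a(m)\ge2\sqrt{H/m}\,\phi(m)\ge2$. So $a\ge a(m)/2$, and (1) holds. Lemma 3.3 gives regret $\Omega(\rho H\phi(m))$.

By maximality, $2m\,a(2m)>T_0$, which means that

$$\sqrt{Hm}\,\phi(m)=\Omega(\varepsilon T_0).$$

There are two cases.

- If $\phi(m)=m$, then $m=\Omega((\varepsilon T_0)^{2/3}H^{-1/3})$. The regret is $\Omega((H\tau T_0)^{2/3}\rho^{1/3})$.
- If $\phi(m)=\sqrt{8m\log(1/\delta)}$, then $m=\Omega(\varepsilon T_0/\sqrt{H\log(1/\delta)})$. The regret is $\Omega(H^{3/4}\sqrt{\rho\tau T_0}\log^{1/4}(1/\delta))$.

Since $\tau T_0=\Theta(T/\log T)$, the theorem follows. ∎

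For $S=1$ the comparator in Lemma 3.3 is a fixed expert. So with two experts, $\tau=1$ and a small constant $\varepsilon$, the minimax *static* regret is $\tilde\Theta(T^{2/3})$ for $\delta=0$, and $\tilde\Theta(\sqrt T)$ for inverse-polynomial $\delta$.

## 5 Dynamic Regret for Adaptive Adversaries

### 5.1 Lower Bounds for Adaptive Adversaries

We borrow from [4] the device of retiring a pair of experts once either member has been played. This forces a new decision in every round, and Lemma 3.4 then applies with order $T$ parameters.

**Theorem 5.1 (Lower bound for adaptive adversaries).** Assume $(\star)$ and $N\ge48T$. Every $(\varepsilon,\delta,\tau)$-timing private learner has

$$\mathrm{DR}^{\rm adap}=\Omega\big(\min\{T,\ \rho S\phi(T)\}\big).$$

*Proof.* Use $S$ epochs of $n=\lfloor T/S\rfloor$ rounds. Give each epoch its own $24n$ pairs of experts $(v,+1),(v,-1)$. The total number of pairs is $d=24nS$, which lies in $[12T,24T]$. Set

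$$\lambda=\frac{3\cdot10^5\,\varepsilon}{\phi(d)},\qquad\gamma=\min\left\{\frac12,\frac{\tau}{n\lambda}\right\},\qquad\psi(u)=q^u-\frac1{1+q}.$$

By $(\star)$, $\lambda\le1/2$. The function $\psi$ is bounded by $1$, is $\lambda$-Lipschitz, and has mean zero under $\mu$. Since $q\in[1/2,1]$,

$$\mathbb E_\mu|\psi|\ge\mathbb E_\mu\psi^2=\frac1{q^{-1}+3+4q+3q^2+q^3}\ge\frac1{12}.$$

Draw $\theta\sim\mu^{\otimes d}$. Call pair $v$ *live* in round $t$ if $t$ lies in its epoch and neither member was played earlier in that epoch. While $v$ is live, expert $(v,s)$ has loss $\frac12-s\gamma\psi(\theta_v)$. Every other loss is $\frac12$.

Fix a sequence of plays. Moving every $\theta_v$ by at most $1$ changes each expert's loss in at most $n$ rounds, by at most $\gamma\lambda$ per round. Since $n\gamma\lambda\le\tau$, the two adversaries are $\tau$-close. Thus Lemma 3.4 applies to the map $\theta\mapsto J_{1:T}$.

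Let $s_v$ be the sign played from pair $v$ while it was live, and let $s_v=0$ if there was no such play. Each $s_v$ is a function of the plays, and the learner's loss is $T/2-\gamma\sum_vs_v\psi(\theta_v)$. Lemma 3.4 with $g_v=s_v\psi$ gives

$$\mathbb E\sum_vs_v\psi(\theta_v)\le\frac d{3000}+3\le\frac{nS}{48}.$$

In each epoch at most $n$ pairs are played, and the others stay live throughout. Among the unplayed pairs, the largest value of $|\psi(\theta_v)|$ is at least

$$\frac1{24n}\Big(\sum_{v\text{ in the epoch}}|\psi(\theta_v)|-n\Big),$$

which has expectation at least $1/24$. The comparator follows the better member of that pair in each epoch. Its expected loss is at most $T/2-\gamma nS/24$.

The expected regret is therefore at least $\gamma nS/48=\Omega(\min\{T,\rho S\phi(T)\})$. Some fixed $\theta$ achieves at least this average. ∎

### 5.2 Upper Bounds for Adaptive Adversaries

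**Theorem 5.2 (Upper bound for adaptive adversaries).** Algorithm 2 with $m=T$ is $(\varepsilon,\delta,\tau)$-timing private, and

$$\mathrm{DR}^{\rm adap}=O\big(\min\{T,\ \rho S\phi(T)\log(NT)\}\big).$$

*Proof.* Apply Theorem 4.1 and note that $\sqrt{HT}\le\rho H\phi(T)$. ∎

## 6 Discussion

We determined, up to logarithmic factors, what it costs to hide when losses occur while tracking the best expert. For all three adversaries, a near-optimal learner makes some number $m$ of private decisions and pays about $\rho S\phi(m)$ for them. A stochastic adversary requires $m\approx S$, and an adaptive one requires $m\approx T$. An oblivious adversary requires the value of $m$ that balances this cost against the error $T\sqrt{S/m}$ from batching. Three questions remain.

**Logarithmic factors and larger $\varepsilon$.** The oblivious bounds differ only by powers of $\log T$, while the other two pairs of bounds also differ by up to a factor of $\log N$. Our lower bounds do not cover $\varepsilon$ above a small constant.

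**Unknown number of switches.** Both algorithms take $S$ as input. The usual method of aggregating several copies does not directly apply, because the cumulative loss of a copy becomes more sensitive with each switch it makes.

**Adaptive adversaries with few experts.** Theorem 5.1 needs order $T$ experts, and it uses the full neighboring relation of Definition 2.1. The rate for small $N$ is open.

## Appendix A: Proof of the Regret Bound in Theorem 4.1

The bound is trivial when $m<H$, so assume $m\ge H$. Let $b=\lceil T/m\rceil\le2T/m$ and $x_i=L_{(t_{i-1},t_i]}\in[0,b]^N$. Put $V_0=N$ and $\xi_0=0$. For every $k\ge0$,

$$\|w_k\|_1\le V_k\exp(e^{\xi_k}/m),\qquad A_k\ge\frac{e^{\xi_k}V_k}{Nm}.$$

Hoeffding's lemma gives

$$\log\frac{V_k}{\|w_{k-1}\|_1}=\log\sum_jp_k(j)e^{-\eta x_k(j)}\le-\eta\langle p_k,x_k\rangle+\frac{\eta^2b^2}8 .$$

Summing over $k=s+1,\dots,i$ and using the bound on $\|w_k\|_1$, we obtain

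$$\log\frac{V_i}{V_s}\le\frac1m\sum_{k=s}^{i-1}e^{\xi_k}-\eta\sum_{k=s+1}^i\langle p_k,x_k\rangle+\frac{(i-s)\eta^2b^2}8 .\tag{7}$$

In the other direction, keeping a single term of (6) shows that for every expert $j$,

$$\log\frac{V_i}{V_s}\ge\xi_s-\log(Nm)-\eta\sum_{k=s+1}^ix_k(j).\tag{8}$$

Take any comparator $j_{1:T}$ with at most $S$ switches. On each batch, replace it by the expert it uses in the first round of that batch. This adds no switches and increases its loss by at most $Sb$. Combine (7) and (8) on each of the at most $S+1$ resulting intervals, and add them up:

$$\sum_{k=1}^m\langle p_k,x_k\rangle-\sum_{t=1}^T\ell_t(j_t)\le\frac1\eta\left[(S+1)\Big(\log(Nm)+\max_k|\xi_k|\Big)+\frac1m\sum_{k=0}^{m-1}e^{\xi_k}\right]+\frac{\eta mb^2}8+Sb .$$

This holds for every realization and for all comparators simultaneously.

We have $\mathbb Ee^{\xi_k}\le4/3$ and $\mathbb E\max_k|\xi_k|\le(1+\log m)/2$. The right side therefore has expectation

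$$O\left(\frac H\eta+\frac{\eta T^2}m+\frac{ST}m\right)=O\left(\rho H\phi(m)+T\sqrt{H/m}\right),$$

where we used the choice of $\eta$ and $S\le H\le m$.

Finally, the learner's expected loss equals $\mathbb E\sum_k\langle p_k,x_k\rangle$ whenever $x_k$ is determined before the $k$-th expert is drawn. This is true for oblivious adversaries with any $m$, and for adaptive adversaries when $m=T$. ∎
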